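# Online I-RELIEF at Every Kernel Width: Potential, Convergence and a Sharp Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** I-RELIEF seeks feature weights that are reproduced by the nearest neighbors they induce. Its convergence theory rests on a contraction argument that needs a wide kernel. We analyze the online algorithm at every kernel width, including zero. Self-consistency is measured by a residual that allows a small random perturbation of the weights. With learning rate $t^{-1/2}$, on runs whose normalizing constant stays above $\kappa$, the root-mean-square residual over the second half of $T$ steps is $O(B/(\kappa\log T))$, where $B$ is the spread of the data. There is no other dependence on dimension, sample size or kernel width. The order $1/\log T$ is optimal: for every nonincreasing learning rate and every large $T$, it is attained at small widths by a real-valued dataset with bounded $B/\kappa$. At a fixed positive width the rate is polynomial. The same arguments determine the worst-case complexity of plain stochastic subgradient descent on differences of convex functions. With bounded Lipschitz constants, oracle and initial gap, and the best nonincreasing step sizes in $(0,1]$, it needs $\exp(\Theta(1/\epsilon))$ steps to reach an $(\epsilon,\epsilon)$-Goldstein stationary point.

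**Keywords:** Feature weighting, RELIEF, online learning, difference of convex functions, subgradient method, lower bound.

## I. Introduction

Feature weighting replaces a search over feature subsets by a continuous problem. RELIEF [2] scores a feature by comparing each pattern with its nearest neighbor in the same class (the hit) and in another class (the miss). Sun [1] argued that these neighbors should be found under the weights being learned. His algorithm, I-RELIEF, alternates between soft neighbor assignments, governed by a kernel width $\sigma$, and a closed-form weight update. A survey of this family is given in [3].

The batch algorithm converges when $\sigma$ is large enough [1, Theorem 2], and a similar condition appears in [4]. A very wide kernel, however, treats all patterns as about equally near. In the nearest-neighbor limit $\sigma\to0$, the batch iteration was seldom seen to converge [1]. For the online algorithm, [1, Theorem 3] invokes the Robbins–Monro conditions on the learning rate. These control the sampling noise, but they do not show that the mean dynamics is stable. This leaves two questions. Does online averaging produce self-consistent weights when the neighbors are truly local? If so, how many steps does it take?

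Standard smooth analysis gives no answer that is uniform in $\sigma$, because the update becomes discontinuous as $\sigma\to0$. Existing nonsmooth theory does not give one either. For the plain subgradient method there are asymptotic results for tame and path-differentiable functions [5], [6], and polynomial rates for weakly convex functions [7]. Our objective has both convex and concave kinks, so weak convexity fails. Polynomial dimension-free rates for general Lipschitz functions [8], [9], and for differences of convex functions [10], are obtained with other algorithms, which use randomized query points or line searches. For general Lipschitz functions, no deterministic method has a dimension-free guarantee [11].

Section II identifies the function that I-RELIEF climbs. Section III proves an averaging theorem for differences of convex functions, and Section IV applies it to online I-RELIEF. Section V gives the matching lower bound. Section VI treats subgradient descent, and Section VII discusses computational cost.

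### A. Main Contributions

- We determine the worst-case rate of online I-RELIEF, uniformly over kernel widths, on runs whose normalizing constant stays comparable to the spread of the data. The rate is $1/\log T$ (Theorems 3 and 4). At a fixed positive width, with the normalizing constant bounded away from zero, we also prove a polynomial rate and an almost sure fixed-point result.
- We give matching upper and lower bounds for plain stochastic subgradient descent on differences of Lipschitz convex functions (Theorem 5). To our knowledge, no dimension-free finite-time guarantee was known for the unmodified method on this class. The lower bound, which covers nonincreasing step sizes in $(0,1]$, separates it exponentially from the methods of [8]–[10].

Throughout, norms are Euclidean, and $C,c$ denote positive absolute constants, which we do not optimize.

## II. Optimization Approach to I-RELIEF

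### A. Algorithm

The data are $N$ labeled patterns $x_n\in\mathbb R^I$. There are at least two classes, each with at least two patterns. Let $\mathcal H_n$ index the other patterns in the class of $x_n$, and let $\mathcal M_n$ index all patterns in other classes. Put $d_{nj}=|x_n-x_j|$, taken coordinatewise, and define

$$B=\max_n\max_{j,k\ne n}\|d_{nj}-d_{nk}\|,\qquad \mathcal W=\{w\ge0:\|w\|=1\}.$$

Given $w$, assign to each $j\neq n$ a probability proportional to $\exp(-\langle w,d_{nj}\rangle/\sigma)$. Let $\gamma_n$ be the probability of $\mathcal H_n$, so that $1-\gamma_n$ is the outlier probability of [1]. Let $\bar h_n$ and $\bar m_n$ be the conditional means of $d_{nj}$ on $\mathcal H_n$ and $\mathcal M_n$. Define

$$\pi_n(w)=\gamma_n(\bar m_n-\bar h_n),\qquad V(w)=\frac1N\sum_n\pi_n(w).$$

For $\sigma=0$ we take the limits of these quantities. This gives hard nearest neighbors, with ties shared equally.

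Write $\Pi(\nu)=\nu^+/\|\nu^+\|$, with $\Pi(\nu)=0$ if $\nu^+=0$. Batch I-RELIEF iterates $w\mapsto\Pi(V(w))$. The online algorithm is shown in Fig. 1. Its learning rates $\eta_t\in(0,1]$ are deterministic. Note that $\pi_n$, $V$ and $\nu_t$ all have norm at most $B$.

> (1) Set $\nu_0=0$ and $w_0=\mathbf 1/\sqrt I$.
>
> (2) For $t=0,1,\dots$, draw $n$ uniformly at random and set $\nu_{t+1}=(1-\eta_t)\nu_t+\eta_t\pi_n(w_t)$.
>
> (3) After each update, set $w_{t+1}=\Pi(\nu_{t+1})$, or $w_{t+1}=w_t$ if $\nu_{t+1}^+=0$.

Fig. 1. Online I-RELIEF [1], with a convention for the case $\nu^+=0$.

We call $r_t=\|\nu_t^+\|$ the *normalizer*. The closed-form update in [1] is derived under the assumption that this quantity is positive. We will use the elementary inequality

$$r\|w-w'\|\le2\|rw-r'w'\|\qquad(r,r'\ge0,\ \ w,w'\in\mathcal W).\tag{1}$$

It implies $r_t\|\Pi(\nu)-w_t\|\le2\|\nu-\nu_t\|$ for every $\nu$.

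### B. The Potential

**Theorem 1.** *For each $\sigma\ge0$ there are convex functions $G,H$ on $\mathbb R^I$, with subgradients $a(w),b(w)$ of norm at most $B$, such that $V=a-b$. The function $\Phi=G-H$ is $B$-Lipschitz.*

*If $\sigma>0$, then $\Phi=-\frac\sigma N\sum_n\log(1-\gamma_n)$, and $V=\nabla\Phi$ is $(B^2/\sigma)$-Lipschitz. If $\sigma=0$, then $a(w),b(w)$ are also subgradients at $rw$ for every $r\ge0$.*

*Proof.* For each $n$, let $d_n^*$ be one of the vectors $d_{nj}$, $j\ne n$. For $\sigma>0$ put

$$G(w)=\frac\sigma N\sum_n\log\sum_{j\ne n}e^{\langle w,d_n^*-d_{nj}\rangle/\sigma},\qquad H(w)=\frac\sigma N\sum_n\log\sum_{j\in\mathcal M_n}e^{\langle w,d_n^*-d_{nj}\rangle/\sigma}.$$

The gradients are averages of the vectors $d_n^*-d_{nj}$. The Hessians are averaged covariance matrices divided by $\sigma$, so their eigenvalues lie in $[0,B^2/\sigma]$. Pattern $n$ contributes

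$$\bar m_n-\big(\gamma_n\bar h_n+(1-\gamma_n)\bar m_n\big)=\pi_n$$

to $N\nabla\Phi$. As $\sigma\to0$, each log-sum becomes a maximum of linear functions, and its gradient becomes an average of the maximizing ones. This proves the case $\sigma=0$. ■

At $\sigma=0$, $\Phi$ is the average positive part of the hypothesis margin of [12]. Related log-sum and entropy objectives appear in [13], [14]. What matters below is that the Lipschitz constants of $G$ and $H$ do not depend on $\sigma$.

### C. Measuring Self-Consistency

At $\sigma=0$ the field $V$ is piecewise constant, and a maximizer of $\Phi$ may lie where several neighbors are tied. A criterion that covers all widths must allow nearly tied neighbors to be mixed. We adapt Goldstein's notion of stationarity [15].

**Definition 1.** *The residual of $w\in\mathcal W$ is*

$$\operatorname{res}(w)=\inf\Big\{\mathbb E\|w'-w\|+\big\|\Pi(\mathbb EV(w'))-w\big\|\Big\},$$

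*where the infimum is over finitely supported random vectors $w'\in\mathcal W$.*

A small residual means that one batch update, with neighbors found under slightly perturbed weights, nearly returns $w$. The residual is at most $2$ and is $2$-Lipschitz. If $\sigma>0$ and $V(w)^+\ne0$, it vanishes exactly when $w$ is a fixed point of batch I-RELIEF.

## III. An Averaging Theorem

Individual steps need not increase $\Phi$, even on average, because the iterates can zigzag across its kinks. Convexity does give an approximate chain rule at any time scale on which the path is nearly straight. A Lipschitz path is nearly straight at most scales, a principle familiar from quantitative differentiation [16]. We combine these two facts by Fourier analysis.

Consider random vectors $\nu_t,u_t,a_t,c_t$, $0\le t\le T$, with

$$\nu_{t+1}=\nu_t+\eta_t(a_t-c_t+\xi_t).\tag{2}$$

Assume that $\|a_t\|,\|c_t\|\le B$, that the $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le B^2$, and that the rates are deterministic with $0<\eta_t\le\eta\le1/e$. Put

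$$s_t=\sum_{j<t}\eta_j,\qquad S=s_T,\qquad S_2=\sum_{t<T}\eta_t^2,\qquad L=\log(1/\eta).$$

Define step functions by $u(s)=u_t$ on $[s_t,s_{t+1})$, and likewise for $\nu,a,c$. For $s<0$ and $s\ge S$, let $u,\nu$ take their values at $t=0$ and $t=T$ respectively, and let $a=c=0$. Finally, write

$$Q_u(\tau)=\int_{\mathbb R}\|u(s+\tau)-u(s)\|^2ds,\qquad \mathcal L_\lambda F=\frac{\lambda^3}2\int_0^\infty e^{-\lambda\tau}F(\tau)\,d\tau,\qquad \mathcal E(\lambda)=\mathcal L_\lambda Q_u.$$

Since $\mathcal L_\lambda(\tau^2)=1$, the quantity $\mathcal E(\lambda)$ is the integrated squared speed of $u$ at time scale $1/\lambda$.

**Theorem 2.** *Let $G,H$ be real functions, $\kappa>0$ and $\Delta\ge0$. Let $\mathcal A$ be an event on which, for all $0\le j,t\le T$:*

- *(A1) $G(u_j)\ge G(u_t)+\langle a_t,u_j-u_t\rangle$ and $H(u_j)\ge H(u_t)+\langle c_t,u_j-u_t\rangle$;*
- *(A2) $\langle\nu_j-\nu_t,u_j-u_t\rangle\ge\kappa\|u_j-u_t\|^2$;*
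- *(A3) $(G-H)(u_T)-(G-H)(u_0)\le\Delta$.*

*Then*

$$\mathbb E[1_{\mathcal A}\mathcal E(1)]\le C\left[\frac{B^2}{\kappa^2}\Big(\frac S{L^2}+1\Big)+\frac\Delta\kappa\right].$$

The proof uses a scalar inequality, which is proved in the Appendix.

**Lemma 1.** *For $L\ge1$ and $z\in\mathbb R$, let*

$$F(z)=\int_0^L\frac{y\,dy}{1+e^{2(y-z)}},\qquad J(z)=\int_0^L\frac{y\,dy}{2\cosh(y-z)}.$$

*Then $J(z)^2\le64F(z)$.*

*Proof of Theorem 2.* Inequalities that use (A1)–(A3) are asserted on $\mathcal A$. Expectations of error terms are taken over the whole probability space.

**Step 1: The recursion.** Let $Z(s)=\nu(s)-\nu_0-\int_{-\infty}^s(a-c)$. This is the sum of $\sum_{s_{t+1}\le s}\eta_t\xi_t$ and a remainder. The remainder has norm at most $2B(s-s_t)$ on $[s_t,s_{t+1})$ and vanishes outside $[0,S)$. Orthogonality of the $\xi_t$ gives $\mathbb EQ_Z(\tau)\le2B^2(\tau+6\eta)S_2$. Hence

$$\mathbb E\,\mathcal L_\lambda Q_Z\le7B^2\lambda S_2\qquad(\lambda\le1/\eta).\tag{3}$$

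Define

$$P(\tau)=\int_{\mathbb R}\langle\nu(s+\tau)-\nu(s),u(s+\tau)-u(s)\rangle\,ds,$$

$$Y(\theta)=\int_0^S\langle a(s)-c(s),u(s+\theta)-u(s-\theta)\rangle\,ds.$$

Substituting the definition of $Z$ and exchanging integrals yields

$$P(\tau)=\int_0^\tau Y(\theta)\,d\theta+\int_{\mathbb R}\langle Z(s+\tau)-Z(s),u(s+\tau)-u(s)\rangle\,ds.$$

The last term is at most $\kappa Q_u/2+Q_Z/(2\kappa)$, and $\kappa Q_u\le P$ by (A2). Therefore

$$\kappa Q_u(\tau)\le P(\tau)\le2\int_0^\tau Y(\theta)\,d\theta+\frac{Q_Z(\tau)}\kappa.\tag{4}$$

**Step 2: Convexity.** Put $D_\theta(s)=2u(s)-u(s+\theta)-u(s-\theta)$. For either choice of sign,

$$\pm\big(u(s+\theta)-u(s-\theta)\big)=2\big(u(s\pm\theta)-u(s)\big)+D_\theta(s).$$

Pair the upper sign with $a$ and the lower sign with $c$. Writing $g=a+c$, we obtain from (A1)

$$Y(\theta)\le\int\langle g,D_\theta\rangle+2\int_0^S\big[G(u(s+\theta))-G(u(s))+H(u(s-\theta))-H(u(s))\big]ds.$$

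The last integral telescopes to

$$\int_0^\theta\big[G(u_T)-G(u(s))+H(u_0)-H(u(S-s))\big]ds.$$

By (A2), $\|u_j-u_t\|\le\|\nu_j-\nu_t\|/\kappa$. Applying (A3), and (A1) at $t=0$ and $t=T$, gives

$$Y(\theta)\le\int\langle g,D_\theta\rangle+2\theta\Delta+\frac{2B}\kappa\int_0^\theta\beta(s)\,ds,\tag{5}$$

where $\beta(s)=\|\nu(s)-\nu_0\|+\|\nu_T-\nu(S-s)\|$. By (2), $\mathbb E\beta(s)\le6B(s+1)$.

**Step 3: Frequencies.** Let $\mu(\omega)=(2\pi)^{-1/2}\sum_{t=1}^T(u_t-u_{t-1})e^{-i\omega s_t}$. The unitary Fourier transforms of $u(\cdot+\tau)-u$ and of $D_\theta$ are

$$\frac{e^{i\omega\tau}-1}{i\omega}\,\mu(\omega)\qquad\text{and}\qquad\frac{2-2\cos\omega\theta}{i\omega}\,\mu(\omega).$$

We also have $\int_0^\infty\lambda e^{-\lambda\tau}(2-2\cos\omega\tau)\,d\tau=2\omega^2/(\lambda^2+\omega^2)$. Plancherel's theorem therefore gives

$$\mathcal E(\lambda)=\int\frac{\lambda^2}{\lambda^2+\omega^2}\|\mu\|^2d\omega.\tag{6}$$

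In particular, $\mathcal E$ is finite and nondecreasing. Insert (5) into (4) and apply $\mathcal L_\lambda$. For $1\le\lambda\le1/\eta$ this gives

$$\kappa\mathcal E(\lambda)\le2\int\frac{\lambda|\omega|}{\lambda^2+\omega^2}\|\hat g\|\,\|\mu\|\,d\omega+X(\lambda).\tag{7}$$

Here $X(\lambda)\ge0$ collects the terms containing $\Delta$, $\beta$ and $Q_Z$. By (3) and $S_2\le\eta S$,

$$\mathbb EX(\lambda)\le2\Delta+\frac{CB^2}\kappa(1+\lambda\eta S).$$

**Step 4: Summing over scales.** Set $\lambda=e^{-y}/\eta$ and $|\omega|=e^{-z}/\eta$. Integrate (7) against $y\,dy$ on $[0,L]$. The kernels in (6) and (7) become $F(z)$ and $J(z)$. With $A=\int F\|\mu\|^2d\omega$, Lemma 1 and the Cauchy–Schwarz inequality give

$$\kappa A\le16\|g\|_{L^2}\sqrt A+X,\qquad \mathbb EX\le L^2\Delta+\frac{CB^2}\kappa(L^2+S),$$

where $X\ge0$ is the integrated error. Thus $\kappa A\le256\|g\|_{L^2}^2/\kappa+2X$. Finally, $\|g\|_{L^2}^2\le4B^2S$, and $A\ge L^2\mathcal E(1)/2$ because $\mathcal E$ is nondecreasing. ■

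## IV. Online Learning

### A. Convergence Analysis

Fix a window $t_0\le t\le t_1$. Let $\eta$ and $S$ be the maximum and the sum of $\eta_t$ over $t_0\le t<t_1$, and assume $\eta\le1/e$. Write

$$\operatorname{avg}[q_t]=\frac1S\sum_{t_0\le t<t_1}\eta_tq_t.$$

For $\kappa>0$, let $\mathcal A_\kappa$ be the event that $r_t\ge\kappa$ throughout the window. This event can be checked during the run.

**Theorem 3.** *Online I-RELIEF satisfies the following bounds on every dataset.*

*(a) For every $\sigma\ge0$,*

$$\mathbb E\big[1_{\mathcal A_\kappa}\operatorname{avg}[\operatorname{res}(w_t)^2]\big]\le\frac{CB^2}{\kappa^2}\left(\frac1{\log^2(1/\eta)}+\frac1S\right).$$

*(b) For $\sigma>0$, the term $1/\log^2(1/\eta)$ may be replaced by $\eta\,(1+B^2/(\sigma\kappa))$.*

*(c) For $\sigma=0$, with no condition on the run,*

$$\mathbb E\operatorname{avg}[r_t^2\operatorname{res}(w_t)^2]\le CB^2\left(\frac1{\log^2(1/\eta)}+\frac1S\right).$$

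For $\eta_t=(t+1)^{-1/2}$ and the window $[T/2,T]$, part (a) gives the rate $B/(\kappa\log T)$. For $\eta_t=1/(t+1)$, as recommended in [1], the window $[\sqrt T,T]$ gives $B/(\kappa\sqrt{\log T})$.

*Proof.* Renumber the window to start at zero and use the notation of Section III. Let $\xi_t=\pi_n(w_t)-V(w_t)$, where $n$ is the pattern drawn at step $t$. We may assume $\kappa\le B$, since otherwise $\mathcal A_\kappa$ is empty.

We first show that $\nu$ is close to an average of recent values of $V$. Define

$$\tilde\nu(s)=\int_0^\infty e^{-\tau}V(w(s-\tau))\,d\tau,\qquad R(s)^2=\int_0^\infty e^{-\tau}\|w(s)-w(s-\tau)\|^2d\tau.$$

The errors $e_t=\nu_t-\tilde\nu(s_t)$ satisfy

$$e_{t+1}=(1-\eta_t)e_t+\eta_t\xi_t+(\eta_t-1+e^{-\eta_t})\big(V(w_t)-\tilde\nu(s_t)\big).$$

The last term is known at time $t$ and has norm at most $B\eta_t^2$. Convexity of the squared norm gives $\mathbb E\|e_{t+1}\|^2\le(1-\eta_t)\mathbb E\|e_t\|^2+2B^2\eta_t^2$. Also, $\|e_0\|\le2B$, and $\tilde\nu$ moves by at most $2B\eta_t$ during step $t$. Summing over $t$ gives

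$$\mathbb E\int_0^S\|\tilde\nu-\nu\|^2ds\le CB^2(1+S_2).\tag{8}$$

In Definition 1, take $w'=w(s-\tau)$ with $\tau$ exponentially distributed. On $\mathcal A_\kappa$, (1) gives

$$\operatorname{res}(w(s))\le R(s)+\frac2\kappa\|\tilde\nu(s)-\nu(s)\|.\tag{9}$$

*(a)* Apply Theorem 2 with $u_t=w_t$, $a_t=a(w_t)$ and $c_t=b(w_t)+\nu_t$, and with $2B$ in place of $B$. For every $w'\in\mathcal W$,

$$\langle\nu_t,w_t-w'\rangle\ge r_t(1-\langle w_t,w'\rangle)\ge\frac\kappa2\|w_t-w'\|^2\qquad\text{on }\mathcal A_\kappa.\tag{10}$$

Together with Theorem 1, this proves (A1) and (A2). Condition (A3) holds with $\Delta=2B$. Now combine Theorem 2 with (8) and (9), using $\int_0^SR^2\le2\mathcal E(1)$ and $S_2/S\le\eta\le C/L^2$.

*(b)* Keep the same choices. By (10),

$$\langle\nu(s),w(s-\theta)-w(s+\theta)\rangle\le\langle\nu(s+\theta)-\nu(s),w(s+\theta)-w(s)\rangle.$$

Since $a-c=V-\nu$, this inequality and Taylor's bound for $\Phi$ yield

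$$Y(\theta)\le3B\theta+\frac{B^2}\sigma Q_w(\theta)+P(\theta)\le3B\theta+\frac\lambda4P(\theta),\qquad \lambda=4\Big(1+\frac{B^2}{\sigma\kappa}\Big).$$

Insert this into (4) and apply $\mathcal L_\lambda$. As $\mathcal L_\lambda\int_0^\tau P=\lambda^{-1}\mathcal L_\lambda P$, we get $\mathcal L_\lambda P\le6B+2\mathcal L_\lambda Q_Z/\kappa$. If $\lambda\eta\le1$, then (3) and $\kappa\mathcal E(1)\le\mathcal L_\lambda P$ imply

$$\mathbb E[1_{\mathcal A_\kappa}\mathcal E(1)]\le\frac{CB^2}{\kappa^2}(1+\lambda S_2),\tag{11}$$

and we finish as in (a). If $\lambda\eta>1$, the claim follows from $\operatorname{res}\le2$.

*(c)* Keep $a_t,c_t$, take $u_t=\nu_t^+=r_tw_t$, and replace $H$ by $H+\frac12\|\cdot\|^2$. Condition (A1) follows from the last assertion of Theorem 1 and from $\langle\nu_t-u_t,u_j-u_t\rangle\le0$. Conditions (A2) and (A3) hold on every run, with constants $1$ and $\Delta=3B^2$. By (1),

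$$r(s)\operatorname{res}(w(s))\le2\int_0^\infty e^{-\tau}\|u(s)-u(s-\tau)\|\,d\tau+2\|\tilde\nu(s)-\nu(s)\|.$$

Square, integrate, and apply Theorem 2 and (8). ■

### B. Relation to Batch I-RELIEF

**Corollary 1.** *Let $\sigma>0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Almost surely on the event $\liminf r_t>0$, we have $\|V(w_t)-\nu_t\|\to0$, and every limit point of $(w_t)$ is a fixed point of batch I-RELIEF.*

*Proof.* By a countable union, it suffices to work on the event that $r_t\ge\kappa$ for all $t\ge t_0$, where $t_0$ is large enough for (11) to apply. Let $q_t=\|V(w_t)-\nu_t\|$. Then

$$q(s)\le(B^2/\sigma)R(s)+\|\tilde\nu(s)-\nu(s)\|.$$

Letting $t_1\to\infty$ in (8) and (11) shows that $\sum\eta_tq_t^2<\infty$ almost surely on this event.

Moreover, $|q_{t+1}-q_t|\le D\eta_t$ for some $D=D(B,\kappa,\sigma)$. If $q_t\ge2\epsilon$, the tail of the series starting at $t$ is therefore at least $\epsilon^3/D$. This can happen only finitely often, so $q_t\to0$. The last claim follows from (1) and the continuity of $V$. ■

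## V. A Matching Lower Bound

We now show that the logarithm in Theorem 3(a) is necessary. It suffices to consider $\eta_0=1$. Indeed, dividing $\nu_t$ by $1-\prod_{j<t}(1-\eta_j)$ leaves the weights unchanged and converts any nonincreasing schedule into one that starts at $1$.

**Theorem 4.** *Let $T$ exceed an absolute constant, and let $1=\eta_0\ge\eta_1\ge\dots>0$. There is a two-class dataset with $I=O(\log T)$ real features, $N\le2T^5$ and $B\le10^5$, with the following property. For $\sigma=0$ and for every sufficiently small $\sigma>0$, with probability at least $1-1/T$,*

$$r_t\ge\frac12\quad\text{and}\quad\operatorname{res}(w_t)\ge\frac c{\log T}\qquad\text{for all }1\le t\le T.$$

The construction drives the weights around a closed curve that winds at $O(\log T)$ frequencies. Sums of this kind are familiar from snowflake embeddings [17]. Qualitative examples of circulating subgradient sequences appear in [18].

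### A. The Curve

For $0<\rho\le1/4$, choose a circle on the unit sphere of $\mathbb R^3$,

$$\Gamma_\rho(\theta)=\sqrt{1-\rho^2}\,n_\rho+\rho\,e_\rho(\theta),\qquad\Gamma_\rho(0)=\mathbf 1/\sqrt3.$$

Here $n_\rho$ is a unit vector, and $e_\rho$ runs at unit speed around the unit circle orthogonal to it.

In this section $L$ is a positive integer, $I=6L$, $\rho_l=2^{-l}/4$ and $\alpha=1/(60L)$. Divide the coordinates into $L$ *slow* blocks and $L$ *fast* blocks, each of size three, and define

$$\begin{aligned}
W(\theta)&=(2L)^{-1/2}\big(\Gamma_{1/4}(\theta),\dots,\Gamma_{1/4}(\theta);\ (\Gamma_{\rho_l}(2^l\theta))_{l=0}^{L-1}\big),\\
K(\theta)&=L^{-1/2}\big(0,\dots,0;\ (e_{\rho_l}(2^l\theta))_{l=0}^{L-1}\big),\\
U(\theta)&=L^{-1/2}\big(e'_{1/4}(\theta),\dots,e'_{1/4}(\theta);\ 0,\dots,0\big).
\end{aligned}$$

All three are unit vectors. The curve $W$ starts at $\mathbf 1/\sqrt I$ and has speed $1/4$, with each block moving at speed $(2L)^{-1/2}/4$. Its entries are at least $(3^{-1/2}-1/2)(2L)^{-1/2}>0.05L^{-1/2}$. The curve $U$ has speed $1$, and

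$$\langle W(\theta'),U(\theta)\rangle=\frac{\sin(\theta'-\theta)}{4\sqrt2}.\tag{12}$$

For phases $\theta_t$, write $W_t=W(\theta_t)$, and similarly $K_t$ and $U_t$.

**Lemma 2.** *Take finitely many phases with pairwise circular distances at least $\pi2^{-L}$. Take vectors $v_t$ with $\|v_t\|\le\alpha$ and $\langle v_t,U_t\rangle\ge\alpha/6$. Put $\ell_j(u)=\langle K_j,u\rangle+\langle v_j,u-W_j\rangle$.*

*(i) Both $\ell_j(W_t)$ and $\langle K_j,W_t\rangle$ are maximized only at $j=t$.*

*(ii) For all $u,j,t$, we have $\langle v_j,U_t\rangle\ge\alpha/6-\|u-W_t\|-\frac13(\ell_t(u)-\ell_j(u))$.*

*Proof.* Let $j\ne t$, and let $\varphi$ be the circular distance between their phases. Some $l\in\{0,\dots,L-1\}$ has $2^l\varphi\in[\pi/2,\pi]$. Keeping only that term,

$$\langle K_t-K_j,W_t\rangle=\frac1{4\sqrt2L}\sum_l2^{-l}(1-\cos2^l\varphi)\ge\frac\varphi{18L}.$$

Since $\|W_t-W_j\|\le\varphi/4$, we get $\ell_t(W_t)-\ell_j(W_t)\ge3\alpha\varphi$. This proves (i).

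The function $\ell_t-\ell_j$ is $3$-Lipschitz, so $\alpha\varphi\le\|u-W_t\|+\frac13(\ell_t(u)-\ell_j(u))$. Now (ii) follows from $\langle v_j,U_t\rangle\ge\alpha/6-\alpha\varphi$. The case $j=t$ is immediate. ■

### B. Proof of Theorem 4

Take $k=\lceil5\log_2T\rceil$ and $L=256k$. Let $t^*\ge1$ be the number of indices $t<T$ with $\eta_t\ge T^{-2}$.

**Step 1: The intended trajectory.** Start with $\theta_0=0$ and $r_0=0$. For $t<t^*$ define

$$p_t=(1-\eta_t)r_t+\eta_t,\qquad h_t=\eta_t/p_t,$$

and put $h_{t^*}=1$. For $t\le t^*$ choose

$$\theta_{t+1}\in\theta_t+[\alpha h_t,2\alpha h_t]\tag{13}$$

at circular distance at least $\pi2^{-L}$ from all earlier phases. Let $\psi_t\le\alpha h_t/2$ be the angle between $W_t$ and $W_{t+1}$, and set

$$v_t=\frac1{h_t}\Big(\frac{W_{t+1}}{\cos\psi_t}-W_t\Big).$$

Then $v_t\perp W_t$ and $\|v_t\|=(\tan\psi_t)/h_t\le\alpha$. The blockwise speed bound shows that the entries of $v_t$ have absolute value at most $\alpha L^{-1/2}$. By (12), $\langle v_t,U_t\rangle\ge\alpha/6$.

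For $t<t^*$ put $r_{t+1}=p_t/\cos\psi_t$, so that

$$r_{t+1}W_{t+1}=(1-\eta_t)r_tW_t+\eta_t(W_t+v_t).\tag{14}$$

By induction, $1\le r_t\le2$ for $1\le t\le t^*$, and $T^{-2}/2\le h_t\le1$. The choice in (13) is thus possible, because the excluded arcs have total length at most $2\pi(T+1)2^{-L}<\alpha T^{-2}/2$. Lemma 2 applies to the indices $0,\dots,t^*$.

**Step 2: The dataset.** For $0\le j,j'\le t^*$, include a positive pattern $K_j+v_j+W_{j'}$. For $0\le j\le t^*$, include a negative pattern $K_j$. We call these patterns *prototypes*. There are at most $3T^2$ of them, and their entries lie in $[-3L^{-1/2},3L^{-1/2}]$.

Next choose $T^5$ words of length $k$ over $256$ letters, any two agreeing in at most $k/4$ places. A greedy choice works, since each word excludes at most $2^k256^{3k/4}$ words, which is a fraction $2^{-k}$ of the total.

Index the slow blocks by pairs (place, letter). A word $p$ then selects $k$ slow blocks. Let $\chi_p$ be the indicator vector of their coordinates. For each word include a positive pattern, called an *anchor*,

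$$x_p=L^{-1/2}(3\cdot\mathbf 1+M\chi_p),\qquad M=40000.$$

We have $N\le2T^5$ and $B\le(M+6)\sqrt6\le10^5$.

**Step 3: The neighbors of an anchor.** Let $w\in\mathcal W$ be within $1/2000$ of some $W_t$ with $t\le t^*$. For every prototype $y$ we have $|x_p-y|=x_p-y$, and hence

$$\langle w,|x_p-y|\rangle\le15+ML^{-1/2}\langle w,\chi_p\rangle.$$

The distance from $x_p$ to another anchor $x_q$ is $ML^{-1/2}\langle w,\chi_p+\zeta\rangle$, where $\zeta=\chi_q-2\chi_p\chi_q$ coordinatewise. The slow blocks of $W_t$ are equal, and the entries of each sum to at least $(2L)^{-1/2}$. Since $\|\zeta\|\le\sqrt L$,

$$L^{-1/2}\langle w,\zeta\rangle\ge\frac k{2\sqrt2L}-\frac1{2000}>\frac1{2000}.$$

So every other anchor is farther from $x_p$ than every prototype, by at least $5$.

Among the prototypes, being nearest means maximizing $\langle w,y\rangle$. The nearest hits thus maximize $\ell_j(w)+\langle W_{j'},w\rangle$, and the nearest misses maximize $\langle K_j,w\rangle$. The hits are nearer by at least $\langle W_t,w\rangle-\alpha>1/2$. At $\sigma=0$, Lemma 2(i) now gives

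$$\pi_p(W_t)=W_t+v_t.$$

With probability at least $1-1/T$, only anchors are drawn in the first $T$ steps. By (14), the algorithm then has $\nu_t=r_tW_t$ for all $t\le t^*$. The nearest neighbors along this trajectory are unique, and there are finitely many possible draws. For all sufficiently small $\sigma>0$, these equalities therefore hold up to an error $1/T$.

Between times $t^*$ and $T$, the vector $\nu_t$ moves by at most $2B/T$. Consequently, for $1\le t\le T$, the normalizer is at least $1/2$ and

$$\|w_t-W_{\min(t,t^*)}\|\le C/T.\tag{15}$$

**Step 4: The residual.** Fix $t\le t^*$. We claim that for every $w\in\mathcal W$ there is a vector $v(w)$ in the convex hull of the $v_j$ such that

$$\begin{aligned}
\big\|[V(w)-W_t-v(w)]_{\rm slow}\big\|&\le C\big(\|w-W_t\|+1/T\big),\\
\langle v(w),U_t\rangle&\ge\alpha/6-\|w-W_t\|-1/T,
\end{aligned}\tag{16}$$

where the subscript denotes restriction to the slow blocks.

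If $\|w-W_t\|>1/2000$, take $v(w)=v_t$ and use $\|V\|\le B$. Otherwise, let $v(w)$ be the kernel-weighted mean of $v_j$ over the positive prototypes, as seen from an anchor. This mean is the same for all anchors.

At $\sigma=0$, the second inequality follows from Lemma 2(ii). For the first, note that the $K_j$ vanish on the slow blocks, and that every maximizing $W_{j'}$ is within $2\|w-W_t\|$ of $W_t$. The prototypes form a fraction at most $3T^{-3}$ of the terms in $V$.

For $\sigma>0$, an anchor gives total probability at most $Ne^{-1/(2\sigma)}$ to other anchors and negative prototypes. On the positive prototypes, the mean of $\ell_j(w)+\langle W_{j'},w\rangle$ is within $\sigma\log N$ of its maximum. The same holds for each of the two terms separately. Lemma 2(ii) and the identity $\|W_{j'}-w\|^2=2-2\langle W_{j'},w\rangle$ then give (16) for all small $\sigma$, uniformly in $w$.

Now take any $w'$ as in Definition 1, and put $\delta=\mathbb E\|w'-W_t\|$ and $\bar V=\mathbb EV(w')$. The vector $W_t+\mathbb Ev(w')$ has positive entries, because $\alpha<0.05$. Taking positive parts is $1$-Lipschitz. The vector $U_t$ is supported on the slow blocks and is orthogonal to $W_t$. Hence (16) gives

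$$\frac\alpha6-C\Big(\delta+\frac1T\Big)\le\langle\bar V^+,U_t\rangle\le B\,\|\Pi(\bar V)-W_t\|.$$

Thus $\operatorname{res}(W_t)\ge c\alpha$ for large $T$. The theorem follows from (15), since the residual is $2$-Lipschitz. ■

## VI. Extension to Stochastic Subgradient Descent

Let $\partial f$ denote the Clarke subdifferential. Let $\partial_\delta f(u)$ be the convex hull of the sets $\partial f(u')$ with $\|u'-u\|\le\delta$. A point $u$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(u))\le\epsilon$ [8], [15]. We use the standard inclusion $\partial(H-G)\subseteq\partial H-\partial G$ [19].

**Theorem 5.** *(a) Let $f=H-G$, where $G,H$ are convex and $B$-Lipschitz on $\mathbb R^I$, and let $f(u_0)-\inf f\le\Delta$. Let $u_{t+1}=u_t-hg_t$, where $\|g_t\|\le2B$ and the conditional mean of $g_t$ lies in $\partial f(u_t)$. If $m\ge3$ is an integer, $h=\delta/(2Bm)$ and $T\ge2m$, then*

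$$\frac1{T-m}\sum_{t<T-m}\mathbb E\operatorname{dist}(0,\partial_\delta f(u_t))^2\le CB^2\left[\frac1{\log^2m}+\frac mT\Big(1+\frac\Delta{B\delta}\Big)\right].$$

*(b) For every large $T$ and every nonincreasing sequence of step sizes $h_t\in(0,1]$, there are such a function and a starting point, with $B=2$, $\Delta=1$ and $I=O(\log T)$, for which none of the first $T$ iterates of the exact subgradient method is $(c/\log T,\,c/\log T)$-stationary.*

For $B=2$ and $\Delta=1$, the worst-case number of steps needed for $(\epsilon,\epsilon)$-stationarity is therefore $\exp(\Theta(1/\epsilon))$ under the best such schedule. The class in (a) includes the hinge loss of a one-hidden-layer ReLU network with fixed output weights and bounded inputs.

*Proof.* *(a)* Apply Theorem 2 with $\eta_t=1/m$, $\kappa=1/(hm)$ and $\nu_t=\kappa u_t$, and with $2B$ in place of $B$. The inclusion above supplies $a_t$ and $c_t$. Since $(2-2\cos\omega)/\omega^2\le5/(1+\omega^2)$, equation (6) gives

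$$\frac1m\sum_{t<T-m}\|u_{t+m}-u_t\|^2\le Q_u(1)\le5\mathcal E(1).$$

The points $u_t,\dots,u_{t+m-1}$ lie within $\delta$ of $u_t$. So $\kappa(u_t-u_{t+m})$ is an element of $\partial_\delta f(u_t)$ plus a noise term of mean square at most $4B^2/m$. Substituting $S=T/m$ and $\kappa=2B/\delta$ proves the claim.

*(b)* Use the same $L$ as in Section V-B. Let $t^*$ count the indices $t<T$ with $h_t\ge T^{-2}$. Choose separated phases by (13), using $1$ in place of $h_{t^*}$, and put $v_t=(W_{t+1}-W_t)/h_t$ with the same convention. By (12), Lemma 2 applies. Define

$$G=\max_{j\le t^*}\ell_j,\qquad H=\max\Big\{\max_{j\le t^*}\langle K_j,\cdot\rangle,\ G-1\Big\}.$$

Both functions are convex and $2$-Lipschitz, and $f=H-G\ge-1$. By Lemma 2(i), $f(W_t)=0$ and $\nabla f(W_t)=-v_t$. Started at $W_0$, the method visits $W_0,\dots,W_{t^*}$, and then stays within $4/T$ of $W_{t^*}$ until time $T$.

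Within distance $\alpha/12$ of $W_t$ we have $f>-1$. Every Clarke subgradient there is a convex combination of vectors $K_{j'}-K_j-v_j$, where $j$ maximizes $\ell_j$ at that point. By Lemma 2(ii), its inner product with $-U_t$ is at least $\alpha/12$. For large $T$, no iterate is therefore $(\alpha/24,\alpha/24)$-stationary. ■

## VII. Computational Complexity

One online step costs $O(NI)$ operations, whereas one batch step costs $O(N^2I)$. Put $\Lambda=B/\kappa$ and take $\eta_t=(t+1)^{-1/2}$. For $\epsilon\le1$, the bound of Theorem 3 on the window $[T/2,T]$ is at most $\epsilon^2$ once

$$T\ge\min\left\{e^{C\Lambda/\epsilon},\ \frac{C\Lambda^4}{\epsilon^4}\Big(1+\frac{\Lambda B}\sigma\Big)^2\right\}.$$

At fixed $\Lambda$ and $\epsilon$, the total cost is thus linear in $NI$ at every kernel width. The ratio $\Lambda$ plays the role of a radius-to-margin ratio, and it can be large when many features are irrelevant. The two terms also show what the soft neighbors of [1] achieve: a fixed positive width reduces the worst-case dependence on $1/\epsilon$ from exponential to polynomial.

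## VIII. Conclusion

On runs whose normalizer stays bounded below, online I-RELIEF approaches self-consistency on average at every kernel width, without any contraction property. The optimal uniform rate among nonincreasing learning rates is $1/\log T$. The same rate governs plain subgradient descent on differences of Lipschitz convex functions.

These results concern self-consistency. They do not show that the weights converge to a single point, maximize $\Phi$ globally, or select the relevant features. Two further questions remain:

1) The datasets in Theorem 4 depend on the schedule and have more patterns than there are steps. What is the worst-case rate after many passes through a fixed dataset?
2) For $\sigma>0$, which natural conditions on the data keep the normalizer away from zero?

## IX. Appendix – Proof of Lemma 1

Suppose first that $z\le1$. Then $J(z)\le\int_0^\infty ye^{z-y}dy=e^z$. Restricting the integral for $F$ to $[0,1]$ gives

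$$F(z)\ge\frac1{2(1+e^{2-2z})}\ge\frac{e^{2z}}{4e^2}.$$

Hence $J^2\le4e^2F\le64F$.

Now suppose that $z>1$, and put $m=\min(z,L)\ge1$. Restricting to $[0,m]$ gives $F(z)\ge m^2/4$. Using both $y\le L$ and $y\le z+|y-z|$,

$$J(z)\le\int_0^Lye^{-|y-z|}dy\le\min(2L,2z+2)\le4m.$$

Again $J^2\le64F$. ■
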